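# Accelerated Gradient Methods and the Optimal Complexity of Quasiconvex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a point with gradient norm at most $\epsilon$ from noisy gradients takes about $\epsilon^{-2}$ samples for smooth convex functions and $\epsilon^{-4}$ samples for general smooth functions. We determine the complexity for the classical class in between, the smooth functions with convex sublevel sets. It is
$$\epsilon^{-(3+\sqrt{17})/2+o(1)},\qquad (3+\sqrt{17})/2=3.5615\ldots$$
Thus quasiconvexity alone allows a polynomial improvement over the rate of stochastic gradient descent, with no function values, higher-order smoothness or assumptions on individual samples. The upper bound is attained by a recursive scheme built on the stochastic accelerated gradient method. The lower bound applies to all randomized algorithms, even when the objective is a multiple of the logarithm of a convex function. If the distance to a minimizer is bounded instead of the optimality gap, the optimal exponent is $(7+\sqrt{17})/4=2.7807\ldots$

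## 1 Introduction

Nesterov's accelerated gradient (AG) method [15] was designed for the problem
$$\Psi^*=\inf_{x\in\mathbb R^n}\Psi(x),\tag{1.1}$$
where $\Psi$ is convex and
$$\|\nabla\Psi(x)-\nabla\Psi(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathbb R^n.\tag{1.2}$$
Ghadimi and Lan [8] extended it to nonconvex functions that are accessed through a stochastic oracle ($\mathcal{SO}$). We use their oracle model.

**Assumption 1.** Given $x$, the $\mathcal{SO}$ returns a vector $G$ such that, conditionally on the past, $\mathbb E[G]=\nabla\Psi(x)$ and $\mathbb E\|G-\nabla\Psi(x)\|^2\le\sigma^2$.

We call $x$ *$\epsilon$-stationary* if $\|\nabla\Psi(x)\|\le\epsilon$. (In [8], $\epsilon$ bounds the squared norm.) The stochastic AG method of [8] finds such a point in $\mathcal O(\epsilon^{-8/3})$ calls if $\Psi$ is convex. For nonconvex $\Psi$ it gives up its aggressive stepsizes and needs $\mathcal O(\epsilon^{-4})$ calls, as stochastic gradient descent does [7]. Both ends are now understood. The convex complexity is $\epsilon^{-2}$ up to logarithms [1, 6], and $\epsilon^{-4}$ is optimal in general [2].

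This leaves the question of how much convexity is needed for aggressive stepsizes to help. The classical relaxation of convexity is *quasiconvexity* [3], which requires that all sublevel sets be convex. It holds, for example, for every increasing transformation of a convex function, and it implies
$$\Psi(z)\le\Psi(x)\ \Longrightarrow\ \langle\nabla\Psi(x),x-z\rangle\ge0 .\tag{1.3}$$
Normalized gradient methods minimize quasiconvex functions [16]. Their stochastic version [10] bounds function values and needs a quasiconvexity property of the sampled mini-batch functions. Acceleration is known for quasar-convex functions [12, 17], but that class does not contain the quasiconvex one, and its rates depend on an additional parameter. Under Assumption 1 and a bound on the optimality gap, we know of no published bound for quasiconvex functions that improves on $\mathcal O(\epsilon^{-4})$, or on the lower bound inherited from convex functions.

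We consider either of the two usual initial conditions and define $T$ accordingly:
$$\Psi(x_0)-\Psi^*\le\Delta,\qquad T:=L\Delta/\epsilon^2,\tag{1.4}$$
$$\|x_0-x^*\|\le D\ \text{ for some minimizer }x^*,\qquad T:=LD/\epsilon.\tag{1.5}$$
Throughout the paper,
$$\beta:=\frac{\sqrt{17}-1}{4}=0.7807\ldots$$
is the positive root of $2\beta^2+\beta=2$. The paper makes three contributions.

First, we analyze the AG method on the sum of a quasiconvex function and a convex term whose weight grows exponentially. With aggressive stepsizes, the method either decreases $\Psi$ or approximately projects a given point onto a sublevel set. We use the random momentum of the continuized method of Even et al. [5], which was applied to nonconvex problems in [11, 17].

Second, we use this method recursively. For every $\delta>0$, we find an $\epsilon$-stationary point of any smooth quasiconvex function in
$$\frac{\sigma^2}{\epsilon^2}\,T^{\beta+\delta}\tag{1.6}$$
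calls, up to logarithmic factors and independently of $n$. We assume $\sigma^2/\epsilon^2\ge T^{2/3}$, which holds for any $\sigma>0$ once $\epsilon$ is small.

Third, we prove that every randomized algorithm needs $(\sigma^2/\epsilon^2)T^\beta$ calls, up to logarithmic factors. The hidden chain of coordinates and the Bernoulli noise come from [4, 2], and the smoothing of a maximum by infimal convolution is as in [9]. The new element is a quasiconvex chain whose links are placed on a Cantor set of function values.

Section 2 presents the tilted AG method. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 contains concluding remarks.

## 2 The tilted accelerated gradient method

This section develops the basic subroutine. Subsection 2.1 collects some estimation tools, and Subsection 2.2 presents the method. We write $\mathcal B(x,r)$ for a closed Euclidean ball and $\Pi$ for the Euclidean projection.

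### 2.1 Estimation of gradients and function values

In Sections 2 and 3, $\Psi$ is quasiconvex, and we rescale so that $L=1$ and $\epsilon=2$. Let $\nu$ be an upper bound on the variance in these units. We may assume that $\nu$ exceeds a large constant.

The notation $\tilde{\mathcal O}$ hides powers of $\log\nu$. *With high probability* (w.h.p.) means with conditional probability $1-\exp(-\Omega(\log^2\nu))$. All distances, optimality gaps and iteration counts below are at most $\nu^{\mathcal O(1)}$. Hence all w.h.p. statements hold simultaneously, and we assume that they do. To *halt* means to stop the whole algorithm and output a point with $\|\nabla\Psi\|\le2$.

**Lemma 1.** *Let $s>0$.*

a) *W.h.p., $\nabla\Psi(x)$ can be estimated within $s$ by $\tilde{\mathcal O}(1+\nu/s^2)$ calls.*

b) *Consider a polygonal path of length $l$ with vertices $y_0,\dots,y_k$. W.h.p., all differences $\Psi(y_i)-\Psi(y_0)$ can be estimated within $s$ by $\tilde{\mathcal O}(k+l^2/s+\nu l^2/s^2)$ calls.*

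*Proof.* For a), we use the standard boosting argument of [14]. An average of $\lceil36\nu/s^2\rceil$ samples is within $s/3$ of the gradient with probability at least $3/4$. Form $\lceil\log^2\nu\rceil$ such averages, and return one that is within $2s/3$ of more than half of them.

For b), cut the edges into pieces of length at most $h=\min\{s/l,\ s^2/(16\nu l)\}$. Sum the inner products of the pieces with stochastic gradients taken at their initial points. Every partial sum has bias at most $lh/2\le s/2$. The noise is a martingale with total variance at most $\nu lh\le s^2/16$. By Doob's inequality, all partial sums are accurate with probability at least $3/4$. Take medians over $\lceil\log^2\nu\rceil$ repetitions. ∎

### 2.2 The method and its convergence

Let $\phi$ be quasiconvex with a 1-Lipschitz gradient. Given $a\in\mathbb R^n$, put $\omega(x):=\sqrt{1+\|x-a\|^2}$. This function is convex, and both $\omega$ and $\nabla\omega$ are 1-Lipschitz.

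---

**Algorithm 1** The tilted AG method

Input: $a,u,w\in\mathbb R^n$ and $\rho\ge1$.

0. Set $x_0^{ag}=u$, $x_0=w$, $t_0=0$ and $k=1$. Let $\lambda(t)=e^{t/(3\rho)}/(\rho+\|u-w\|)$, and define $\bar t$ by $\lambda(\bar t)=16$.
1. Draw an exponential variable $\tau_k$ with mean 1. Set $t_k=\min\{t_{k-1}+\tau_k,\bar t\}$, $\alpha_k=1-e^{-(t_k-t_{k-1})/(3\rho)}$ and
$$x_k^{md}=(1-\alpha_k)x_{k-1}^{ag}+\alpha_kx_{k-1}.$$
Stop if $t_k=\bar t$ or $k>8\bar t$.
2. Compute a mini-batch estimate $\bar G_k$ of $\nabla\phi(x_k^{md})$ with variance at most $1/\bar t$. Let $E_k=\bar G_k+\lambda(t_k)\nabla\omega(x_k^{md})$. Stop if $\|E_k\|>34$. Otherwise set
$$x_k=\Pi_{\mathcal B(w,\rho)}\big(x_{k-1}-\tfrac{3\rho}{17}E_k\big),\qquad x_k^{ag}=x_k^{md}-\tfrac1{17}E_k .$$
3. Increase $k$ by one and go to step 1.

Output: the polygonal path $x_0^{ag},x_1^{md},x_1^{ag},x_2^{md},\dots$

---

These are the three sequences of [8], with a long step for $x_k$ and a short step for $x_k^{ag}$.

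**Lemma 2.** *Fix $z\in\mathcal B(w,\rho)$ with $\|z-a\|\ge1$, and fix $c\ge\max\{\phi(z),\phi(u)-1\}$. With probability at least $1/2$, some point $y$ within distance 6 of the output path satisfies*
$$\phi(y)\le c,\qquad\text{or}\qquad \phi(y)\le c+41\ \text{ and }\ \|y-a\|\le\|z-a\|-1.\tag{2.1}$$

*Proof.* We first ignore the tests $k>8\bar t$ and $\|E_k\|>34$. View the method as a process $(x,v)$ on $[0,\bar t]$ that starts at $(u,w)$. Between the rings of a Poisson clock of rate one, $v$ is constant and $\dot x=(v-x)/(3\rho)$. At a ring, $(x,v)$ jumps from $(x_k^{md},x_{k-1})$ to $(x_k^{ag},x_k)$. Stop the process when $x$ enters the closed set
$$\mathcal S=\{x:\ \phi(x)-\tfrac12\|\nabla\phi(x)\|^2\le c\ \text{ or }\ \omega(x)\le\omega(z)+1\}.$$
We claim that, with probability at least $1/2$, the path contains some $\bar y\in\mathcal S$ with $\phi(\bar y)\le c+16$. This is clear if $u\in\mathcal S$, so assume otherwise. Define
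$$V=[\phi(x)-c]+\lambda(t)[\omega(x)-\omega(z)]+\tfrac{17}{18\rho^2}\|v-z\|^2,\qquad e=\nabla\phi(x)+\lambda(t)\nabla\omega(x).$$
Initially $V\le3$. Outside $\mathcal S$, all three terms of $V$ are nonnegative and $\phi(x)>\phi(z)$. By (1.3) and the convexity of $\omega$, we then have $\langle e,x-z\rangle\ge\lambda[\omega(x)-\omega(z)]$. Hence, between rings,
$$\dot V=\tfrac1{3\rho}\big(\langle e,v-x\rangle+\lambda[\omega(x)-\omega(z)]\big)\le\tfrac1{3\rho}\langle e,v-z\rangle.\tag{2.2}$$

At a ring, write $d=-E_k/17$. The new value of $V$ is at most
$$\begin{aligned}\bar V={}&\big[\phi(x)-c+\langle\nabla\phi(x),d\rangle+\tfrac12\|d\|^2\big]\\&+\lambda\big[\omega(x)-\omega(z)+\langle\nabla\omega(x),d\rangle+\tfrac12\|d\|^2\big]+\tfrac{17}{18\rho^2}\|v+3\rho d-z\|^2 .\end{aligned}$$
Since $x\notin\mathcal S$, all three terms of $\bar V$ are nonnegative for every $d$. If the jump lands in $\mathcal S$, we freeze $V$ at the value $\bar V$. Using $1+\lambda\le17$, we obtain
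$$\mathbb E[\bar V]-V\le-\tfrac1{3\rho}\langle e,v-z\rangle-\tfrac1{17}\|e\|^2+\tfrac1{17}\mathbb E\|E_k\|^2\le-\tfrac1{3\rho}\langle e,v-z\rangle+\frac1{\bar t}.\tag{2.3}$$

The clock has rate one, so the inner products in (2.2) and (2.3) cancel in the drift. Thus the stopped process $V+1-t/\bar t$ is a nonnegative supermartingale, and $\sup V<16$ with probability at least $3/4$. On this event the process enters $\mathcal S$, because otherwise $V>\lambda(\bar t)=16$ at time $\bar t$. The entry point satisfies $\phi(\bar y)\le c+16$.

Before entry we have $\|\nabla\phi\|^2\le32$, and so $\|e\|\le22$. The probability that some mini-batch has error above 12 is at most $1/144$. The probability of more than $8\bar t$ rings is at most $1/8$. Outside these events, the two ignored tests do not fire before entry. This proves the claim.

Now suppose that $\phi>c$ on $\mathcal B(\bar y,6)$. Then $\bar y$ does not satisfy the first condition defining $\mathcal S$, since otherwise a step of length $\min\{\|\nabla\phi(\bar y)\|,6\}$ along $-\nabla\phi(\bar y)$ would reach level $c$. Hence $\|\bar y-a\|\le\omega(z)+1\le\|z-a\|+2$. Let $d$ be the step of length $\min\{3,\|\bar y-a\|\}$ from $\bar y$ toward $a$. By smoothness,
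$$\phi(\bar y+d)\le2\phi(\bar y)-\phi(\bar y-d)+9\le c+41 .$$
So $y=\bar y+d$ satisfies (2.1). ∎

We now rescale the method and estimate $\Psi$ around its path.

**Corollary 1.** *Let $1\le m\le\nu$, $\gamma=\sqrt{m/33}$, $\Gamma\ge m$ and $\rho\ge\gamma$. There is a procedure $\mathsf{Sweep}(a,u,w,\rho,\Gamma)$ that makes*
$$\tilde{\mathcal O}\big(\nu(\rho+\|u-w\|)^2/m^2\big)\tag{2.4}$$
*calls and returns a compact set $Y$ and a lower semicontinuous function $\hat\Psi$ on $Y$ with the following properties.*

a) *We have $u\in Y\subset\mathcal B(w,\|u-w\|+\tilde{\mathcal O}(\rho))$. W.h.p., $|\hat\Psi(y)-\Psi(y)+\Psi(u)|\le m$ for all $y\in Y$.*

b) *Fix $z\in\mathcal B(w,\rho)$ with $\|z-a\|\ge\gamma$, and fix $c\ge\max\{\Psi(z),\Psi(u)-\Gamma\}$. W.h.p., either $\min_Y\Psi\le c$, or some $y\in Y$ satisfies $\Psi(y)\le c+41\Gamma$ and $\|y-a\|\le\|z-a\|-\gamma$.*

*Proof.* The function $\phi(x)=\Psi(\gamma x)/\Gamma$ has a 1-Lipschitz gradient and an oracle with variance at most $\nu/\gamma^2$. Run Algorithm 1 on it $\lceil\log^2\nu\rceil$ times, with all inputs divided by $\gamma$, and scale the paths back. Here $\bar t=\tilde{\mathcal O}(\rho/\gamma)$, so the runs make $\tilde{\mathcal O}(\bar t^{\,2}\nu/\gamma^2)$ calls.

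The jumps of a path have total length at most $16\gamma\bar t$, and its other moves are toward points of $\mathcal B(w,\rho)$. Hence it stays within $\|u-w\|+\tilde{\mathcal O}(\rho)$ of $w$. Since $\sum_k\alpha_k=\tilde{\mathcal O}(1)$, its length is $\tilde{\mathcal O}(\rho+\|u-w\|)$.

Place nodes along the paths at spacing at most $\gamma$, and let $Y$ be the union of the balls of radius $7\gamma$ around them. Part b) follows from Lemma 2. At each node, estimate $\Psi-\Psi(u)$ within $\gamma^2$ and $\nabla\Psi$ within $\gamma$. By Lemma 1, this costs at most (2.4). The resulting affine model has error at most $(1+7+49/2)\gamma^2\le m$ on the ball of its node. Let $\hat\Psi(y)$ be the smallest value at $y$ of the models whose balls contain $y$. ∎

## 3 Minimization of stochastic quasiconvex functions

The aim of this section is to prove (1.6). We do so by repeatedly improving a procedure that decreases $\Psi$ by a prescribed amount.

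Call $\alpha$ *attainable* if, for $1\le M\le\nu^{3/2}$, there is a procedure $\mathsf{Desc}(x,M)$ that w.h.p. makes $\tilde{\mathcal O}(\nu M^\alpha)$ calls and either halts or returns $x^+$ with
$$\Psi(x^+)\le\Psi(x)-M,\qquad\|x^+-x\|=\tilde{\mathcal O}(M).$$

The exponent 1 is attainable. Estimate the gradient within $1/4$, and halt if the estimate has norm at most $7/4$. Otherwise a unit step against the estimate decreases $\Psi$ by at least 1. Repeat this $\lceil M\rceil$ times.

### 3.1 Competing with the minimum over a ball

Let $\alpha\in[\beta,1]$ be attainable. Fix a point $x$ and a radius $r\le\nu^{8/5}$ that exceeds a large absolute constant. Set
$$m=r^{4/(5+2\alpha)},\qquad\gamma=\sqrt{m/33},\qquad W=r^2/m.\tag{3.1}$$
Note that $m\le r^{0.61}\le\nu$. Let $z^*$ minimize $\Psi$ over $\mathcal B(x,r)$.

For $a\in\mathbb R^n$, let $d_a(c)$ be the distance from $a$ to $\{\Psi\le c\}$, with $d_a(c)=\infty$ if this set is empty. It is nonincreasing in $c$. If $d_a(c)\ge b\ge0$, then
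$$\operatorname{diam}\big(\{\Psi\le c\}\cap\mathcal B(a,B)\big)\le2\sqrt{B^2-b^2}\qquad\forall B\ge b.\tag{3.2}$$
Indeed, if $z$ is the projection of $a$ onto the convex set $\{\Psi\le c\}$, every $y$ in that set satisfies $\|y-z\|^2\le\|y-a\|^2-\|z-a\|^2$.

We first find a distant point $a$ from which the relevant sublevel sets recede by only $\mathcal O(m)$.

**Lemma 3.** *With $\tilde{\mathcal O}(\nu r^2/m^2)$ calls one can either halt, or find $\bar y\in\mathcal B(x,r)$ and $a$ such that $\|\bar y-a\|=W$ and, w.h.p., $d_a(\Psi(\bar y))\ge W-m$. With probability at least $1/3$, the procedure halts or*
$$\|z^*-a\|\le W+8m.\tag{3.3}$$

*Proof.* Let $y_1=x$ and $K=\lceil r^2/m^2\rceil$. For $k=1,\dots,K$, let $\varrho_k$ be the norm of an estimate of $g_k=\nabla\Psi(y_k)$ that is accurate within $1/4$. Halt if $\varrho_k\le7/4$. Otherwise $\|g_k\|\ge3/2$ and $\|g_k\|/\varrho_k\in[6/7,8/7]$. Let $\bar G_k$ be an average of $\lceil\nu\rceil$ new samples, and set
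$$y_{k+1}=\Pi_{\mathcal B(x,r)}\big(y_k-m\bar G_k/\varrho_k\big).$$

By (1.3), $\mu_k:=\langle g_k,y_k-z^*\rangle/\|g_k\|$ is nonnegative. For the analysis, freeze $y_k$ and put $\mu_k=0$ after a halt or an inaccurate estimate. Then
$$\mathbb E\|y_{k+1}-z^*\|^2\le\mathbb E\|y_k-z^*\|^2-\tfrac{12}7m\,\mathbb E[\mu_k]+2m^2 .$$
So a uniformly random index $k\le K$ has $\mathbb E[\mu_k]\le2m$, and $\mu_k\le4m$ with probability at least $1/2$.

Put $\bar y=y_k$. Estimate $g_k$ within $m/(2r)$ and normalize the estimate. This gives a unit vector $\theta$ within $m/r$ of $g_k/\|g_k\|$. Let $a=\bar y+W\theta$. By (1.3),
$$d_a(\Psi(\bar y))\ge W\langle\theta,g_k\rangle/\|g_k\|\ge W\big(1-m^2/(2r^2)\big)\ge W-m .$$
If $\mu_k\le4m$, then $\langle\theta,\bar y-z^*\rangle\le6m$, and so $\|z^*-a\|^2\le W^2+12Wm+4r^2\le(W+8m)^2$. ∎

The next algorithm follows the side of the sublevel sets that faces $a$. As in level methods (see, e.g., [13]), progress is measured by a growing distance from a fixed center.

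---

**Algorithm 2** Following the sublevel sets

Input: $\bar y$ and $a$ from Lemma 3.

0. Set $w=\bar y$ and $b=W-m$.
1. (New phase.) Set $u=w$, $k=0$ and $B_{-1}=b$.
2. (New epoch.) Set $B_k=b+2^k\gamma$ and $\rho=2\sqrt{\max\{B_k,\|w-a\|\}^2-b^2}$. Replace $u$ by $\mathsf{Desc}(u,203m)$ and set $\Gamma=4m$.
3. Compute $(Y,\hat\Psi)=\mathsf{Sweep}(a,u,w,\rho,\Gamma)$, and let $u'$ minimize $\hat\Psi$ over $Y$. If $\hat\Psi(u')\le-\Gamma/2$, set $u\leftarrow u'$ and $\Gamma\leftarrow1.005\,\Gamma$, and repeat this step.
4. Let $y$ be a point of $\{y\in Y:\hat\Psi(y)\le42\Gamma\}$ nearest to $a$. If $\|y-a\|<B_k-\gamma$, set $w\leftarrow y$ and $b\leftarrow B_{k-1}$, and go to step 1.
5. Set $u\leftarrow u'$. If $B_k>W+8m$, return $u$. Otherwise increase $k$ by one and go to step 2.

---

**Lemma 4.** *W.h.p., Algorithm 2 makes*
$$\tilde{\mathcal O}\big(\nu r^2/m^2+\nu m^{1/2+\alpha}\big)\tag{3.4}$$
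*calls, and either halts or returns $u$ with $\|u-x\|=\tilde{\mathcal O}(r)$. If (3.3) holds, the returned point satisfies $\Psi(u)\le\Psi(z^*)+3m$.*

*Proof.* In each sweep, we apply Corollary 1b) to every *grid level* $c\in\Psi(u)-m\mathbb N$ with $c\ge\Psi(u)-\Gamma$. We take $z$ to be the projection of $a$ onto $\{\Psi\le c\}$, whenever it exists and meets the hypotheses. There are polynomially many such pairs, and they are determined before the sweep.

*Invariants.* We claim that each phase starts with
$$\Psi(w)\le\Psi(\bar y),\qquad d_a(\Psi(w))\ge b,\tag{3.5}$$
and that its epoch $k$ starts with a level $c_k\le\Psi(w)$ such that
$$d_a(c_k)\ge B_{k-1},\qquad\Psi(u)\le c_k+3m.\tag{3.6}$$
Lemma 3 gives (3.5) for the first phase, and (3.5) gives (3.6) with $c_0=\Psi(w)$.

Assume (3.6). After step 2 we have
$$\Psi(u)\le c_k-50\Gamma.\tag{3.7}$$
Each repetition of step 3 decreases $\Psi(u)$ by at least $\Gamma/2-m\ge\Gamma/4$, and so preserves (3.7). Since $50\Gamma\le\Psi(\bar y)-\Psi^*$, there are $\tilde{\mathcal O}(1)$ repetitions.

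In step 4, the set is nonempty because it contains $u$, and $\Psi(y)\le\Psi(u)+43\Gamma\le c_k$. Hence $\|y-a\|\ge d_a(\Psi(y))\ge B_{k-1}$. If the phase ends here, then (3.5) holds for the next phase. This cannot happen for $k=0$, because $B_0-\gamma=B_{-1}$.

Suppose instead that we reach step 5. The last sweep has $\Psi(u)-\Gamma/2-m<\min_Y\Psi\le\Psi(u)$. Since $\Gamma\ge4m$, there is a grid level $c_{k+1}$ with
$$\min_Y\Psi-m\le c_{k+1}<\min_Y\Psi .$$
Then $\Psi(u')\le c_{k+1}+3m$.

Assume that $d_a(c_{k+1})<B_k$, and let $z$ be the corresponding projection. By (3.2) and (3.5), we have $\|z-w\|\le\rho$ and $\|z-a\|\ge b\ge\gamma$. Corollary 1b) gives a point of $Y$ with $\hat\Psi\le42\Gamma$ whose distance from $a$ is less than $B_k-\gamma$. The phase would then have ended in step 4. Therefore $d_a(c_{k+1})\ge B_k$, which proves (3.6) for $k+1$.

If the algorithm returns and (3.3) holds, then $d_a(c_{k+1})>\|z^*-a\|$. Hence $c_{k+1}<\Psi(z^*)$, and $\Psi(u)\le\Psi(z^*)+3m$.

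*Cost.* We always have $W-m\le b\le W+8m$ and $B_k-b\le18m$. Let $s_i$ be the increase of $b$ at the end of phase $i$. Put $s_0=m$, and put $s_i=9m$ for the last phase. Then $s_i\ge\gamma$ and $\sum_is_i=\mathcal O(m)$. There are thus $\mathcal O(\sqrt m)$ phases, each with $\tilde{\mathcal O}(1)$ epochs. The calls to $\mathsf{Desc}$ give the second term of (3.4).

In phase $i$ we have $\|w-a\|-b\le s_{i-1}$ and $B_k-b\le2s_i$. Hence
$$\rho^2=\mathcal O\big(W(s_{i-1}+s_i)\big).$$
Also $\rho^2\ge4W\gamma\ge m^2$, and $\rho$ is nondecreasing within a phase. Each of the $\tilde{\mathcal O}(1)$ subroutine calls of a phase therefore increases $\|u-w\|$ by $\tilde{\mathcal O}(\rho)$, so $\|u-w\|=\tilde{\mathcal O}(\rho)$ throughout. By (2.4), the total cost of the sweeps is
$$\tilde{\mathcal O}\Big(\frac{\nu W}{m^2}\sum_is_i\Big)=\tilde{\mathcal O}\Big(\frac{\nu r^2}{m^2}\Big).$$

Finally, (3.2) at level $\Psi(\bar y)$ gives $\|w-\bar y\|=\mathcal O(\sqrt{Wm})=\mathcal O(r)$. Since $\rho=\mathcal O(r)$, we obtain $\|u-x\|=\tilde{\mathcal O}(r)$. ∎

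**Corollary 2.** *Let $\alpha\in[\beta,1]$ be attainable, and define*
$$\varphi(\alpha):=\frac{2+4\alpha}{5+2\alpha}.$$
*For $1\le r\le\nu^{8/5}$, there is a procedure $\mathsf{Ball}(x,r)$ that w.h.p. makes $\tilde{\mathcal O}(\nu r^{\varphi(\alpha)})$ calls and either halts or returns $x^+$ with*
$$\Psi(x^+)\le\min_{\mathcal B(x,r)}\Psi,\qquad\|x^+-x\|=\tilde{\mathcal O}(r).$$

*Proof.* Enlarge $r$ to a large constant if necessary. Run the procedure of Lemma 3, followed by Algorithm 2, $\lceil\log^2\nu\rceil$ times. Estimate $\Psi(u)-\Psi(x)$ within $m$ for each output $u$, and keep the best. W.h.p. its value is at most $\Psi(z^*)+5m$. Apply $\mathsf{Desc}(\cdot,5m)$ to it. By (3.1), both terms of (3.4) equal $\nu r^{\varphi(\alpha)}$. ∎

### 3.2 The recursion and its complexity

A call to $\mathsf{Ball}$ may give only a small decrease. The next result shows that a stationary point can then be found at smaller scales.

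**Lemma 5.** *If $\alpha\in[\beta,1]$ is attainable, then so is every $\alpha'>\varphi(\alpha)$.*

*Proof.* Fix an integer $q$ with $\varphi(\alpha)+1/q\le\alpha'$. Let $K=\tilde{\mathcal O}(1)$, $K\ge1$, be such that $\mathsf{Ball}(\cdot,r)$ moves by at most $Kr$. For $0\le k\le q$, put
$$M_k=(2M)^{1-k/q},\qquad r_k=(3K)^{q-k}M_k .$$
Call $y$ *$k$-flat* if $\min_{\mathcal B(y,r_k)}\Psi\ge\Psi(y)-M_k$.

A *$k$-test* at $y$ runs $\mathsf{Ball}(y,r_k)$ and estimates the decrease within $M_k/4$. If the estimate is at most $3M_k/4$, then $y$ is $k$-flat. Otherwise the decrease is at least $M_k/2$. The estimate costs $\tilde{\mathcal O}(\nu+M_k)$ calls. Since $M\le\nu^{3/2}$, the whole test costs $\tilde{\mathcal O}(\nu M^{\varphi(\alpha)})$.

Perform a 0-test at $x$. If it certifies a decrease, return the new point. Otherwise $x$ is 0-flat.

From a $(k-1)$-flat point, perform successive $k$-tests, moving to the new point after each certified decrease. Let $j=\lfloor2M_{k-1}/M_k\rfloor+1$. If the first $j$ tests all certified a decrease, then $\Psi$ would fall by more than $M_{k-1}$ within distance $jKr_k\le r_{k-1}$. This contradicts flatness. So a $k$-flat point is found after $\mathcal O(M^{1/q})$ tests.

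We eventually obtain a $q$-flat point. Since $r_q=M_q=1$, its gradient has norm at most $3/2$, and we halt. ∎

We can now state the upper bound in the original units.

**Theorem 1.** *Let $\Psi$ be quasiconvex and satisfy (1.2). Suppose that Assumption 1 and either (1.4) or (1.5) hold, with $T\ge2$ and $\sigma^2/\epsilon^2\ge T^{2/3}$. For every $\delta>0$, there is a randomized algorithm that outputs an $\epsilon$-stationary point with probability at least $0.99$ after at most*
$$C_\delta\,\frac{\sigma^2}{\epsilon^2}\,T^{\beta+\delta}\,\log^{C_\delta}\!\Big(2+\frac\sigma\epsilon\Big)$$
*calls to the $\mathcal{SO}$. The constant $C_\delta$ depends only on $\delta$.*

*Proof.* The map $\varphi$ is increasing, and
$$\alpha-\varphi(\alpha)=\frac{2\alpha^2+\alpha-2}{5+2\alpha}.$$
Hence its iterates $1,\frac67,\frac{38}{47},\dots$ decrease to $\beta$. By continuity, finitely many applications of Lemma 5 show that $\alpha=\min\{1,\beta+\delta\}$ is attainable.

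In the normalized units, take $\nu$ to be the maximum of $4\sigma^2/\epsilon^2$ and a large constant depending on $\delta$. Then $\nu^{3/2}\ge8T$.

Under (1.4), the normalized initial gap is at most $4T$. So $\mathsf{Desc}(x_0,5T)$ cannot return, and it halts. Under (1.5), a minimizer lies in $\mathcal B(x_0,2T)$. So $\mathsf{Ball}(x_0,2T)$ halts or returns a minimizer.

It remains to justify the polynomial bounds assumed in Subsection 2.1. The recursion has bounded depth, each procedure moves a polynomial distance, and
$$\Psi(y)-\Psi^*\le2[\Psi(x)-\Psi^*]+\|y-x\|^2\qquad\forall x,y .$$
All gaps and counts are therefore at most $\nu^{\mathcal O(1)}$, and a union bound applies. We stop the algorithm if it exceeds the stated budget. ∎

Two remarks are in order. First, the exponent comes from the two costs in (3.4). A smaller $m$ makes the center $a$ and the sweeps more expensive, but it makes the recursive calls fewer and cheaper. Second, one need not know that $\Psi$ is quasiconvex. We may alternate our oracle calls with those of the method in [7] and check candidate points by Lemma 1a). The combined method keeps the bound $\tilde{\mathcal O}(\epsilon^{-4})$ on every smooth function that is bounded below.

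## 4 A lower complexity bound

We now show that $\beta$ cannot be reduced. Subsection 4.1 constructs the hard functions, and Subsection 4.2 equips them with an oracle. The normalization and local notation of Sections 2 and 3 are no longer in force.

### 4.1 A smooth quasiconvex chain

The Moreau envelope does not preserve quasiconvexity in general. We begin with a condition under which it does.

**Lemma 6.** *Let $F$ be bounded below and be the maximum of finitely many continuous functions, each of class $C^1$ near the points where it is active. Let $\partial F(p)$ be the convex hull of the active gradients. Suppose that for each $p$ there is $\eta\in[0,1]$ such that every active piece $F_i$, with $g=\nabla F_i(p)$, satisfies*
$$F_i(p+d)\ge F_i(p)+\langle g,d\rangle-\eta\langle g,d\rangle^2-o(\|d\|^2),\qquad\eta\|g\|^2\le\mathcal L/8 .\tag{4.1}$$
*Let $\Psi(x)=\min_p\{F(p)+\frac{\mathcal L}2\|x-p\|^2\}$. Then $e^{2F}$ and $e^{4\Psi}$ are convex, and $\nabla\Psi$ is $\mathcal L$-Lipschitz. Moreover, $\nabla\Psi(x)=\mathcal L(x-p)$, where $p$ is the unique point with $\mathcal L(x-p)\in\partial F(p)$.*

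*Proof.* The map $s\mapsto s-\eta s^2$ is increasing near 0. Hence (4.1) holds for $F$ itself and every $g\in\partial F(p)$.

We use the following criterion. A continuous function is convex if, at every point, it is bounded below by a tangent affine function up to $o(\|d\|^2)$. Indeed, restrict it to a segment, add $\varepsilon t^2$ and subtract any affine function. The result has no interior maximum.

The criterion shows that $F+\frac{\mathcal L}8\|\cdot\|^2$ is convex. Since $e^{2s-2s^2}=1+2s+\mathcal O(s^3)$, it also shows that $e^{2F}$ is convex. The assertions about $p$ and $\nabla\Psi$ are now standard facts on weakly convex functions, and $p$ is a Lipschitz function of $x$.

Let $p+d'$ be the point associated with $x+d$, and let $g=\nabla\Psi(x)$. Then
$$\Psi(x+d)\ge\Psi(x)+\langle g,d\rangle-\eta\langle g,d'\rangle^2+\tfrac{\mathcal L}2\|d-d'\|^2-o(\|d\|^2).$$
Since $\eta\langle g,d'\rangle^2\le2\langle g,d\rangle^2+\frac{\mathcal L}4\|d-d'\|^2$, the right side is at least $\Psi(x)+\langle g,d\rangle-2\langle g,d\rangle^2-o(\|d\|^2)$. The criterion now applies to $e^{4\Psi}$. ∎

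Let $N$ be a sufficiently large power of two, and put
$$\ell=\ln N,\qquad R=N^{1/\beta},\qquad\kappa=1-\beta/2=0.609\ldots,\qquad h_0=\ell^8,\qquad\mathcal L=\ell^6 .$$
All implied constants below are absolute. The equation defining $\beta$ is equivalent to
$$\beta(1/\kappa-1)=1/2 .\tag{4.2}$$

**The levels.** For $0\le j<N$ with binary digits $j_i$, let $t_j=\sum_ij_i2^{i/\beta}$, and let $E=\{t_j\}$. Since $2^{1/\beta}>2$, we have $t_{j+1}\ge t_j+1$ and $E\subset[0,R)$. The set $E$ has the following covering property.

**(C)** If $1\le s\le\tau$, the part of $E$ in an interval of length $\tau$ can be covered by $\mathcal O((\tau/s)^\beta)$ intervals of length $s$. In particular, it has $\mathcal O(\tau^\beta)$ points.

To see this, group the indices by their digits in positions $i$ and higher. Each group spans a length of at most $2^{i/\beta}$, and the left ends of different groups are at least $2^{i/\beta}$ apart. Each group splits into two at the next finer scale.

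Let $\chi\ge0$ be a smooth mollification of $\operatorname{dist}(\cdot,E)$ with $|\chi'|\le1$ and $|\chi-\operatorname{dist}(\cdot,E)|\le1$. Let $\zeta$ be a fixed smooth nondecreasing function with $\zeta(\tau)=0$ for $\tau\le0$ and $\zeta(\tau)=\tau^\kappa$ for $\tau\ge1$.

**The pieces.** For $y\in\mathbb R^N$ and $t\in\mathbb R$, define
$$z_j(t)=\ell^3\zeta(t-t_j)-1,\qquad h(y,t)=\sqrt{h_0^2+\|(z(t)-y)_+\|^2}.$$
For $h\ge h_0$, define
$$S=h+\chi(t),\qquad\xi_j=\frac1h\int_{t_j}^t\frac{ds}{\sqrt{h+\chi(s)}},$$
$$\psi_j(h,t)=\ell h\ln h+(t-t_j)-\sqrt{(t-t_j)^2+h^2}+h\arctan\xi_j .$$
A point $y$ will have value at most $-t$ when $y_j\ge\psi_j(h(y,t),t)$ for all $j$. Coordinate $j$ thus enters the problem near level $-t_j$. The quantity $h$ measures how far the coordinates lag behind the curve $z$.

Fix $j$ and drop the index. Write $\tau=t-t_j$ and $w=\sqrt{\tau^2+h^2}$. Then
$$\psi_t=A+B,\qquad A=1-\frac\tau w,\qquad B=\frac{S^{-1/2}}{1+\xi^2}.$$
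We have $h^2/(2w^2)\le A\le2$, $A_h=\tau h/w^3$ and $A_t=-h^2/w^3$. Differentiating under the integral gives $|h\xi_h|+|h^2\xi_{hh}|=\mathcal O(|\xi|)$. It follows that, for all $h\ge h_0$ and all $t$,
$$0<\psi_t\le3,\quad\psi_h=\ell\ln h+\ell+\mathcal O(1),\quad h\psi_{hh}=\ell+\mathcal O(1),\quad h|\psi_{ht}|=\mathcal O(\psi_t).\tag{4.3}$$
Also,
$$\psi_j(h,t)\ge h\qquad\text{if }t\ge t_j.\tag{4.4}$$

Hence $t\mapsto\psi_j(h(y,t),t)$ has a positive derivative and maps $\mathbb R$ onto $\mathbb R$. Let $-F_j(y)$ be the value of $t$ at which it equals $y_j$. By the implicit function theorem, $F_j$ is $C^1$. With $\theta=(z(t)-y)_+/h$, which satisfies $\|\theta\|\le1$, we have
$$\nabla F_j(y)=-\frac{e_j+\psi_h\theta}{q_j},\qquad q_j=\psi_t+\psi_h\langle\theta,z'(t)\rangle .\tag{4.5}$$

For a matrix $U$ with orthonormal columns $U_0,\dots,U_{N-1}\in\mathbb R^n$, define
$$F(p)=\max\Big\{\max_jF_j(U^\top p),\ \ F_{\rm rad}(p),\ \ -R\Big\},$$
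where $F_{\rm rad}(p)=(\|p\|-N^3)+(\|p\|-N^3)_+^2$.

Given $p$, we always write $y=U^\top p$, $t=-F(p)\le R$ and $h=h(y,t)$. Then $y_j\ge\psi_j(h,t)$ for all $j$, with equality exactly when the piece $F_j$ is active.

**Lemma 7.** *If $F_j$ is active at $p$, then $\|p\|<N^4$, $\ln h\le5\ell$, $|t-t_j|\le h^{1/\kappa}$ and $S\le h^2$. Moreover,*
$$\psi_t=\Omega(S^{-1/2}),\qquad\psi_{tt}-\psi_{ht}^2/\psi_{hh}\ge-\mathcal O(\ell\psi_t/S).\tag{4.6}$$

*Proof.* We have $\psi_j=y_j\ge z_j(t)-h\ge-2h$. Hence
$$w-\tau\le h(\ell\ln h+4).\tag{4.7}$$
Also $\|z(t)_+\|\le\sqrt N\ell^3R^\kappa=\ell^3R$, so $h\le N^2+\|p\|$. If $\|p\|\ge N^4$, then $-\tau\ge F_{\rm rad}(p)\ge\|p\|^2/2$, which contradicts (4.7). Thus $\|p\|<N^4$ and $\ln h\le5\ell$.

Now (4.7) gives $-\tau\le6\ell^2h\le h^{1/\kappa}$. The inequality $z_j\le\psi_j+h$ gives $\ell^3\zeta(\tau)\le6\ell^2h$, so $\tau\le h^{1/\kappa}$. Therefore $S\le3h^{1/\kappa}\le h^2$.

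For $h\le s\le2h^{1/\kappa}$, consider the points between $t_j$ and $t$ that lie within distance $s$ of $E$. By (C), they have measure $\mathcal O(s(h^{1/\kappa}/s)^\beta)$. Summing over $s=h,2h,4h,\dots$, and using $\beta>1/2$ and (4.2), we obtain
$$h|\xi_j|=\mathcal O\Big(\sum_ss^{1/2}(h^{1/\kappa}/s)^\beta\Big)=\mathcal O\big(h^{1/2+\beta(1/\kappa-1)}\big)=\mathcal O(h).$$
Thus $\psi_t\ge B=\Omega(S^{-1/2})$.

Since $S\le3w$, we have $|A_t|\le6A/S$. Since $\sqrt S\le h$, we have $|B_t|\le2B/S$. Finally, (4.7) gives
$$S\psi_t\le3(w-\tau)+\sqrt S=\mathcal O(\ell^2h).$$
With (4.3), this yields $\psi_{ht}^2/\psi_{hh}=\mathcal O(\psi_t^2/(\ell h))=\mathcal O(\ell\psi_t/S)$. ∎

**Lemma 8.** *The function $F$ satisfies the hypotheses of Lemma 6.*

*Proof.* The pieces $F_{\rm rad}$ and $-R$ are convex, and $F_{\rm rad}$ is inactive at the origin. If no $F_j$ is active, take $\eta=0$. Otherwise take $\eta=C\ell/S\le1$, where $C$ is a large constant, and let $F_j$ be active.

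If $0\le t-t_i\le h$, then (4.4) gives $y_i\ge h\ge\ell^3h^\kappa>z_i(t)$, so $\theta_i=0$. For every other $i$, either $t<t_i$ or $t-t_i\ge S/3$. In both cases $z_i''(t)\ge-3z_i'(t)/S$.

For a small $d\in\mathbb R^N$, write $-F_j(y+d)=t+\delta$, where $\delta=\mathcal O(\|d\|)$. Since $h$ is a convex function of $z-y$,
$$h(y+d,t+\delta)-h\ge-\langle\theta,d\rangle+\langle\theta,z'\rangle\big(\delta-2\delta^2/S\big)-o(\|d\|^2).$$
Expand the identity $y_j+d_j=\psi_j(h(y+d,t+\delta),t+\delta)$ to second order in $(h,t)$. Since $\psi_{hh}>0$, (4.6) bounds the quadratic term from below by $-\mathcal O(\ell\psi_t/S)\delta^2$. We obtain
$$d_j+\psi_h\langle\theta,d\rangle\ge q_j(\delta-\eta\delta^2)-o(\|d\|^2).$$
By (4.5) and the relation $\delta=-\langle\nabla F_j,d\rangle+o(\|d\|)$, this is the first inequality in (4.1).

By (4.3), (4.5) and Lemma 7, $\|\nabla F_j\|^2=\mathcal O(\ell^4S)$. If $F_{\rm rad}$ is also active, then $(\|p\|-N^3)_+^2\le(-t)_+\le S$, so $\|\nabla F_{\rm rad}\|^2=\mathcal O(S)$. Hence $\eta\|g\|^2=\mathcal O(\ell^5)\le\mathcal L/8$ for all active gradients. ∎

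Let $\Psi_U$ be the envelope of $F$ given by Lemma 6. It is quasiconvex and has an $\mathcal L$-Lipschitz gradient.

Substituting $y=0$ and $t=-R$ shows that $\Psi_U(0)\le F(0)\le R$. Substituting $y=\ell^3R^\kappa\mathbf 1$ and $t=R$, for which $h=h_0$, shows that $x^*=Uy$ minimizes both $F$ and $\Psi_U$, with value $-R$. Thus
$$\Psi_U(0)-\Psi_U^*\le2R,\qquad\|x^*\|=\ell^3R.\tag{4.8}$$

**Lemma 9.** *If $F(p)>-R$, then $\|g\|>\ell^{-7}$ for all $g\in\partial F(p)$.*

*Proof.* It suffices to find a vector of norm $\mathcal O(\ell^6)$ whose inner product with each active gradient is at most $-1$. By (C) and a dyadic decomposition,
$$\|z'(t)\|^2=\mathcal O\Big(\ell^6\sum_{j:\,t_j\le t}(1+t-t_j)^{-\beta}\Big)=\mathcal O(\ell^7).$$

If $h>2h_0$, then $\|\theta\|^2\ge3/4$, and we take $v=z'+\theta$. If $h\le2h_0$, then Lemma 7 and (C) show that there are $\mathcal O(h_0^{\beta/\kappa})=\mathcal O(\ell^{11})$ active indices, and we take $v=z'+3\sum_{j\text{ active}}e_j$. In both cases $\|v\|=\mathcal O(\ell^6)$. By (4.3), $\langle e_j+\psi_h\theta,v\rangle\ge q_j$ for every active $j$. So $Uv$ has the required property unless $F_{\rm rad}$ is active.

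If $F_{\rm rad}$ is active, then $\|p\|\ge N^3-R$. Let $v'$ be the unit vector from $p$ toward $x^*$. Then $\langle\nabla F_{\rm rad},v'\rangle\le-\frac12\|\nabla F_{\rm rad}\|$ and $\|\nabla F_{\rm rad}\|\ge1$. Since $e^{2F}$ is convex, every active gradient has a nonpositive inner product with $v'$. Hence $Uv+2(1+\|v\|)v'$ has the required property. ∎

### 4.2 The stochastic oracle and the lower bound

Let $k(x)\in\{0,\dots,N\}$ be the least $k$ such that $|\langle U_j,x\rangle|\le1/N$ for all $j\ge k$. The next lemma shows that a gradient reveals at most one new column, and that its component along this column is small.

**Lemma 10.** *Suppose that $k(x)\le k<N$.*

a) *We have $\|\nabla\Psi_U(x)\|>\ell^{-7}$.*

b) *If $U'$ agrees with $U$ in the columns $j\le k$, and $|\langle U'_j,x\rangle|\le1/N$ for $j>k$, then $\nabla\Psi_{U'}(x)=\nabla\Psi_U(x)$.*

c) *If $\langle U_j,x\rangle=0$ for all $j\ge k$, then $\sum_{j\ge k}\langle U_j,\nabla\Psi_U(x)\rangle^2\le1$.*

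*In addition, for every $x$ with $\|x\|\ge N^5$, the gradient $\nabla\Psi_U(x)$ is independent of $U$ and has norm greater than $\ell^{-7}$.*

*Proof.* Let $p$ be the point associated with $x$ in Lemma 6. There are $\varsigma\ge0$ and weights $\mu_j\ge0$, supported on the active indices and of total mass at most 1, such that
$$(1+\varsigma)p=x-\mathcal L^{-1}U\sum_j\mu_j\nabla F_j(y).\tag{4.9}$$
The vectors $\nabla F_j$ have nonpositive entries, so $y_j\ge-1/N$ for $j\ge k$. The active ones have norm $\mathcal O(\ell^2\sqrt S)=\mathcal O(\ell^2h)$, so $y_k<h$. By (4.4), $t<t_k<R$. Lemma 9 now gives a).

For $j\ge k$ we have $z_j(t)=-1$, and hence $\theta_j=0$. Since $A\ge1$ for $\tau\le0$, we also have $q_k\ge1$. So (4.9) gives
$$y_k\le|\langle U_k,x\rangle|+1/\mathcal L .$$
For $j>k$, the relations $t_j\ge t_k+1$, $A\ge1$ and $\xi_j\le\xi_k$ yield
$$\psi_j(h,t)\le\psi_k(h,t)-1\le y_k-1\le-1/2 .$$
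Thus no piece with $j>k$ is active, and $(1+\varsigma)p-x$ lies in the span of $U_0,\dots,U_k$.

In the setting of c), it follows that $y_j=0$ for $j>k$ and $0\le y_k\le1/\mathcal L$. This proves c).

In the setting of b), the vector $U'^\top p$ agrees with $y$ in the coordinates $j\le k$, and its other coordinates are at most $1/N$ in absolute value. So the value of $F$, the active pieces and their gradients at $p$ are the same for $U'$ as for $U$. Hence (4.9) also holds for $U'$, which proves b).

Finally, let $\|x\|\ge N^5$. The minimizer of $F_{\rm rad}+\frac{\mathcal L}2\|x-\cdot\|^2$ has norm at least $N^4$. By Lemma 7, only $F_{\rm rad}$ is active there. This point therefore equals $p$ for every $U$, and Lemma 9 applies. ∎

**Theorem 2.** *There are absolute constants $c,T_0>0$ with the following property. Consider either (1.4) or (1.5), with $T\ge T_0$, and let $n$ be sufficiently large. Suppose that a randomized algorithm makes fewer than*
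$$\Big\lfloor c\,\frac{\sigma^2}{\epsilon^2}\,\frac{T^\beta}{\log^{30}T}\Big\rfloor$$
*calls. Then there are a quasiconvex $\Psi$ satisfying (1.2) and the initial condition, and an $\mathcal{SO}$ satisfying Assumption 1, for which the output is $\epsilon$-stationary with probability at most $1/4$. The function $\Psi$ is a positive multiple of the logarithm of a convex function, and the oracle uses i.i.d. samples.*

*Proof.* Let $N$ be the largest power of two with $2\ell^{20}R\le T$. Then $N=\Omega(T^\beta/\log^{16}T)$. Rescaling the variable and the function leaves $T$ and $\sigma/\epsilon$ unchanged, so we may assume $x_0=0$, $L=\mathcal L$ and $\epsilon=\ell^{-7}$. By (4.8), every $\Psi_U$ satisfies the initial condition.

*The oracle.* Embed $\mathbb R^n$ in $\mathbb R^{n+N}$. By (4.9), this does not change $\nabla\Psi_U$ on $\mathbb R^n$. Given $x\in\mathbb R^n$, let $k=k(x)$. Form $\bar U$ from $U$ by replacing the columns $j\ge k$ with distinct new coordinate vectors. Let $\bar g(x)$ be the projection of $\nabla\Psi_{\bar U}(x)$ onto $\mathbb R^n$. It depends only on $x$, $k$ and $U_0,\dots,U_{k-1}$.

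Let $\bar x=x-\sum_{j\ge k}\langle U_j,x\rangle U_j$, so that $\|x-\bar x\|\le N^{-1/2}$. Consider the orthogonal map that exchanges the old columns with the new ones and fixes their orthogonal complement. It fixes $\bar x$ and sends $\nabla\Psi_U(\bar x)$ to $\nabla\Psi_{\bar U}(\bar x)$. By Lemma 10c), these two vectors differ by at most $\sqrt2$. Hence
$$\|\bar g(x)-\nabla\Psi_U(x)\|\le\sqrt2+2\mathcal LN^{-1/2}\le2 .$$
Let $\pi=\min\{1,4/\sigma^2\}$. At its $i$-th call, the oracle draws an independent Bernoulli variable $b_i$ with mean $\pi$ and returns
$$G=\bar g(x)+\frac{b_i}\pi\big(\nabla\Psi_U(x)-\bar g(x)\big).$$
This estimate is unbiased, and its variance is at most $4(1-\pi)/\pi\le\sigma^2$.

*The progress of an algorithm.* Draw $U$ uniformly at random. Count the output as one more query, and suppose that there are $Q\le N/(8\pi)$ queries $x_1,\dots,x_Q$. Put $K_i=b_1+\dots+b_{i-1}$. By Markov's inequality, $K_{Q+1}<N$ with probability at least $7/8$. Condition on such values of the $b_i$ and on the randomness of the algorithm.

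Consider a simulated run in which the $i$-th answer is computed from a matrix $U^{(i)}$. This matrix agrees with $U$ in the columns $j<K_{i+1}$. Its other columns are chosen by a fixed measurable rule to be orthogonal to these columns and to $x_i$.

In the simulated run, $x_i$ depends only on the columns $j<K_i$. Given these, each later column is uniform on a unit sphere in a space of dimension at least $n-N$. By Chebyshev's inequality, with probability at least $1-QN^{13}/(n-N)\ge7/8$,
$$k(x_i)\le K_i\quad\text{or}\quad\|x_i\|\ge N^5\qquad\text{for all }i\le Q.\tag{4.10}$$

On the event (4.10), every simulated answer equals the true answer. For $\|x_i\|\ge N^5$, this follows from the last assertion of Lemma 10. Otherwise $k(x_i)$ and $\bar g(x_i)$ are the same for $U$ and $U^{(i)}$. If $b_i=1$, the gradients also agree, by Lemma 10b).

So the two runs coincide, and Lemma 10 shows that no query is $\epsilon$-stationary. The success probability is thus at most $1/4$ on average over $U$, and hence for some $U$. Finally,
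$$\frac N{8\pi}\ge\frac N{32\,\ell^{14}}\cdot\frac{\sigma^2}{\epsilon^2},$$
which gives the stated bound. ∎

Combining the two theorems gives the result announced in the abstract.

**Corollary 3.** *Fix $L$, $\sigma$, $\Delta$ and $D$, all positive, and let $\epsilon\to0$. The dimension-free complexity of finding an $\epsilon$-stationary point of a smooth quasiconvex function with probability at least $1/2$, under Assumption 1, is*
$$\epsilon^{-(3+\sqrt{17})/2+o(1)}\ \text{ under (1.4)},\qquad\epsilon^{-(7+\sqrt{17})/4+o(1)}\ \text{ under (1.5)}.$$
*The same exponents hold for pseudoconvex functions and for increasing transformations of convex functions, subject to (1.2).*

The last assertion holds because both classes consist of quasiconvex functions and contain the functions of Theorem 2.

## 5 Concluding remarks

We have determined the optimal exponent for finding stationary points of smooth quasiconvex functions from stochastic gradients. It lies strictly between the convex and the general nonconvex exponents. Convex sublevel sets are enough for the aggressive stepsizes of the AG method to give a polynomial gain, but no method can recover the convex rate.

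The equation $2\beta^2+\beta=2$ arises in both proofs. In the upper bound it is the fixed-point equation of the recursion. In the lower bound it gives the largest dimension of the set $E$ for which the integral in Lemma 7 stays bounded.

The two bounds differ by a factor $T^{\delta}$, for arbitrarily small $\delta$, and by logarithmic factors that we have not tried to reduce. The upper bound does not cover the low-noise regime $\sigma^2/\epsilon^2<T^{2/3}$. The algorithm is designed to establish the exponent, and it would be useful to attain the same rate with a single-loop method.
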